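# How Many Ways to Learn a Star? The Connected Components of Perfect Starshaped Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the connected components of the set of perfect classifiers among starshaped polyhedral sets on a fixed simplicial fan, when both the shape and the center of the star are learned. Brandenburg and Jochemko showed that this set can be disconnected. We determine how disconnected it can be. For every planar fan with $n\ge 2048$ rays and $m\ge n$ data points, the maximum number of components is $m^{\Theta(\log n)}$. For a fixed planar fan, the exponent of $m$ is $2\log_2 n$ up to an additive constant. In every fixed dimension $d\geq3$, the maximum over fans is $(m/n)^{\Theta(n)}$ for large $n$ and $m\ge 3n$. Thus three translation parameters suffice to turn a convex solution set into one with exponentially many components.

## 1 Introduction

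We study the global minimizers of the 0/1-loss for a family of piecewise linear binary classifiers. Their number of connected components measures how far the training problem is from being convex. It is invariant under homeomorphic changes of parameters, and it bounds from below the number of convex pieces into which the solution set can be divided.

Brandenburg and Jochemko [4] introduced classifiers whose decision regions are starshaped polyhedral sets on a fixed simplicial fan, generalizing those of Cevikalp and Triggs [7]. If the center of the star is fixed, the perfect classifiers form a convex set [4, Corollary 3.3]. If the shape is fixed, the loss is constant on the cells of an arrangement of stars [4, Theorem 4.3], which has polynomial size in fixed dimension. If both vary, the perfect classifiers form a semialgebraic set, and a planar example with two components shows that it need not be connected [4, Theorems 4.7 and 4.8]. We know of no larger lower bound for this model. For tropical rational classifiers, disconnected level sets were studied by Brandenburg, Loho and Montúfar [5], and components in the univariate case are counted in [16].

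In fixed dimension the center contributes only a bounded number of parameters, and the data can be distributed among the cones in only polynomially many ways. One might therefore expect polynomially many components. We show that this fails in every dimension $d\ge2$.

The closest analogues come from parametric optimization. Parametric shortest paths have $n^{\Theta(\log n)}$ breakpoints in the worst case, by a halving argument of Gusfield [10] and a recursive construction of Carstensen [6]. See also [8, 9, 12], and the bounds for several parameters by Chillara, Gajjar and Raja discussed in [17]. Our planar proofs follow these two broad strategies. However, a planar star passes only one real number from each cone to the next, so the graph constructions do not directly apply. We instead add a term, compute, and subtract the term again, in the spirit of Ben-Or and Cleve [2].

In dimension three we use a deformed product in the sense of Amenta and Ziegler [1]. It is a many-fold variant of the reflection construction for polygons on a parabola by Bogomolov et al. [3]. Combining a polytope with one nonconvex quadratic function goes back at least to Pardalos and Vavasis [13]. Recently, Kalmanovich and Kontorovich [11] used deformed products to shatter large sets by translates of a polytope of growing dimension. Here the whole construction has to be carried by labeled points in $\mathbb R^3$.

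### 1.1 Our contributions

Let $N(\Delta,m)$ be the largest number of connected components of the set of perfect classifiers on the fan $\Delta$, over all datasets of at most $m$ points. All logarithms are to base 2.

**Stars in the plane.** For **every** planar fan with $n\ge1024$ rays and every $m\ge n$, we prove

$$\Big(\frac{m}{\sqrt n\,\log n}\Big)^{2\log n-20}\ \le\ N(\Delta,m)\ \le\ (mn)^{2\log n+O(1)} .$$

The growth is therefore **quasi-polynomial**. As $m\to\infty$, its exponent is determined up to an additive constant. General bounds from real algebraic geometry give only an exponent linear in $n$.

**Stars in higher dimensions.** For fixed $d\ge3$, large $n$ and $m\ge 3n$, we construct fans with $(m/n)^{\Omega(n)}$ components, and we show that no fan has more than $(m/n)^{O(n)}$. Hence **exponential** growth begins exactly in dimension three.

**The source of the disconnection.** In the example of [4], the two components place the data points in different cones. In our constructions in dimensions two and three, all the components we count lie over a **single cell of the data fan arrangement**: no data point changes its cone.

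### 1.2 Limitations

These are worst-case results. The datasets have very small margins, and we neither bound their bit size nor claim computational hardness. In the plane, the constant in the exponent remains open when $m$ is polynomial in $n$. For $d\ge3$, the lower bound uses particular fans and the exponents match only up to a constant factor. The upper bounds concern classifiers with no errors.

## 2 Description of the model

### 2.1 Stars and their centers

Let $\Delta$ be a complete simplicial fan in $\mathbb R^d$ with generators $v_1,\dots,v_n$. For $a\in\mathbb R^n$, let $f_a$ be the function that is linear on each cone and satisfies $f_a(v_i)=a_i$. A pair $(a,t)\in\mathbb R^n_{>0}\times\mathbb R^d$ assigns to $x$ the label $0$ if $f_a(x-t)\le1$, and the label $1$ otherwise. Rescaling a generator by a positive number only rescales a coordinate of $a$, so we do this freely.

For a finite labeled dataset $X$, let $L(X)$ be the set of pairs $(a,t)$ that label all of $X$ correctly. Let $T(X)\subseteq\mathbb R^d$ be its projection to the center $t$. A pair in $L(X)$ is *strict* if $f_a(x-t)\neq1$ for all data points $x$. We write $b_0$ for the number of connected components, so that $N(\Delta,m)=\max_{|X|\le m}b_0(L(X))$.

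**Proposition 2.1.** *Every $t\in T(X)$ belongs to a strict pair. The set $T(X)$ is open, and $b_0(L(X))=b_0(T(X))$.*

### 2.2 Parametric systems and islands

Let $\Omega\subset\mathbb R^d$ be a closed axis-parallel cube. A *system* on $\Omega$ is a finite list of inequalities $\langle c_j(s),z\rangle<b_j$ in an unknown $z\in\mathbb R^r$, where the $c_j$ are continuous functions of $s\in\Omega$.

**Definition 2.2.** A system is *solvable* at $s$ if it has a solution $z$. It is *blocked* at $s$ if the conditions

$$\langle c_j(s),z\rangle\le b_jz_*\ \text{ for all } j,\qquad z_*\ge0,$$

force $(z,z_*)=0$. An *island* is a closed axis-parallel cube in $\Omega$ such that the system is solvable at its center and blocked on its boundary. The system *has $N$ islands* if it has $N$ pairwise disjoint ones.

Islands are unaffected by multiplying an inequality by a positive constant or a variable by a nonzero constant. They also survive perturbations.

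**Proposition 2.3.** *A solution at a given point remains a solution, and a system blocked on a compact set remains blocked there, under all sufficiently small uniform perturbations of the $c_j$ and $b_j$.*

The next statement converts islands into components. It allows arbitrary thresholds in place of $1$ and removes the positivity constraint on the shape.

**Proposition 2.4.** *Let $h$ be a linear form, let $v_1,\dots,v_r$ be generators of $\Delta$ with $h(v_i)=1$, and let $\varepsilon>0$. Let $p_1,\dots,p_m$ satisfy $h(p_j)=1$. Suppose that each set $p_j-\varepsilon\Omega$ lies in the interior of a maximal cone whose generators are among $v_1,\dots,v_r$. If, for some signs $\sigma_j\in\{\pm1\}$ and reals $b_j$, the system*

$$\sigma_j f_z(p_j-\varepsilon s)<\sigma_jb_j\qquad(1\le j\le m)$$

*in $z\in\mathbb R^r$ has $N$ islands, then $N(\Delta,m)\ge N$.*

## 3 Geometry of the perfect classifiers in the plane

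### 3.1 Lower bound

**Theorem 3.1.** *Let $\Delta$ be a complete simplicial fan in $\mathbb R^2$ with $n\ge1024$ rays, and let $m\ge n$. Then*

$$N(\Delta,m)\ \ge\ \Big(\frac{m}{\sqrt n\,\log n}\Big)^{2\log n-20}.$$

A data point in one cone converts a bound on $a_{i-1}$ into a bound on $a_i$. Consecutive cones therefore behave like a machine with one real register, whose instructions depend on the center.

Let $\Omega=[-1,1]^2$. A *program* is a finite sequence of maps $w\mapsto F_i(w,s)$, with $w\in\mathbb R$ and $s\in\Omega$, each of one of three kinds.

- A *concave instruction* is $w\mapsto\min_{1\le j\le B}(A_jw+b_j)$, with constants $A_j>0$ and $b_j$. Its *excess* is $B-1$.
- A *quadratic instruction* is $w\mapsto w+q(s)$, where $q$ is a polynomial of degree at most two with $q(0)=0$.
- A *multiplication* is $w\mapsto(1+c\,\ell(s))w$, where $\ell$ is a linear form, $c>0$, and $c|\ell|<1$ on $\Omega$.

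Write $P(w,s)$ for the composition. An *island* of the program is a closed axis-parallel square in $\Omega$ such that $P(0,\cdot)$ is positive at its center and negative on its boundary. As before, we count pairwise disjoint islands. Example A.1 has one.

The main step is that doubling the length of a program can multiply its number of islands by $B^2$, for any $B$.

**Proposition 3.2.** *For positive integers $B_0,\dots,B_{k-1}$, there is a program with $\prod_jB_j^2$ islands. It consists of $4\cdot2^k$ quadratic instructions and $4\cdot2^k-1$ concave instructions, of total excess $2+\sum_{j}4\cdot2^j(B_j-1)$.*

A cone can carry out a multiplication only for a linear form dictated by the fan. Given pairwise linearly independent forms $\ell_1,\ell_2,\dots$, call a program *adapted* if, for each $i$, its $i$th instruction is either concave or a multiplication with $\ell=\ell_i$.

**Proposition 3.3.** *At any 32 consecutive positions, every quadratic instruction is a locally uniform limit of compositions of adapted instructions of excess zero.*

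### 3.2 Upper bound

**Theorem 3.4.** *There is an absolute constant $C$ such that every complete simplicial fan $\Delta$ in $\mathbb R^2$ with $n$ rays satisfies*

$$N(\Delta,m)\le(mn)^{2\log n+C}\qquad\text{for all } m\ge n.$$

The proof propagates bounds around the fan in both directions until they meet. Each doubling of the distance traveled costs a factor $O(m^2n^2)$. Together, Theorems 3.1 and 3.4 give the following.

**Corollary 3.5.** *Uniformly over planar fans and $m\ge n\ge2048$, we have $N(\Delta,m)=m^{\Theta(\log n)}$. For a fixed planar fan with $n\ge1024$ rays, the lower and upper limits of $\log N(\Delta,m)/\log m$ as $m\to\infty$ lie between $2\log n-20$ and $2\log n+C$.*

## 4 Geometry of the perfect classifiers in higher dimensions

In dimension three, the cones can pass several registers alongside each other. The number of components can then be multiplied by $B$ at the cost of only nine additional rays.

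**Theorem 4.1.** *For $d\ge3$ and $n\ge2d+29$, there is a complete simplicial fan $\Delta$ in $\mathbb R^d$ with $n$ rays such that*

$$N(\Delta,m)\ \ge\ (m/n)^{\lfloor(n-2d-20)/9\rfloor}\qquad\text{for all } m\ge3n .$$

The construction uses the following polytope. Fix integers $B\ge2$ and $k\ge1$, and let $\pi_j\in\{0,1\}$ be the parity of $j$. Define $\Pi$ by $x_0=\frac12$, $q_0=\frac14$ and, for $1\le i\le k$,

$$
\begin{gathered}
0\le x_i\le1,\qquad 0\le q_i\le2,\qquad w_i=B^2q_i-q_{i-1},\\
w_i\ge2jBx_i-j^2+\pi_j(1-2x_{i-1})\qquad(0\le j\le B).
\end{gathered}\tag{1}
$$

**Proposition 4.2.** *The projection of $\Pi$ to the $(x_k,q_k)$-plane lies in $\{q\ge x^2\}$. It meets the parabola $q=x^2$ exactly over*

$$Z=\{(j+\tfrac12)B^{-k}:j=0,\dots,B^k-1\},$$

*and it contains $\{x\}\times[x^2,2]$ for every $x\in Z$.*

We encode $\Pi$ in the shape of the star and use the center to force $(x_k,q_k)$ onto a curve just above the parabola. The resulting bound is optimal up to a constant factor in the exponent.

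**Proposition 4.3.** *For each $d$ there is a constant $C_d$ such that $N(\Delta,m)\le(C_d\,m/n)^{n+2d}$ for every complete simplicial fan in $\mathbb R^d$ with $n$ rays and every $m\ge n$.*

## 5 Conclusion

The convexity theorem for stars with a fixed center has no polynomial substitute once the center is learned. On every large planar fan, the perfect classifiers can split into quasi-polynomially many components, and no more. From dimension three on, they can split into exponentially many. It remains open which features of a fan in dimension at least three determine the exponent, and what the right bounds are under a margin assumption.

## A Examples

**Example A.1 (A program with one island).** Adding $\tau$, applying $w\mapsto\min(w,3w)$ and adding $-2\tau$ computes $w\mapsto\min(w-\tau,3w+\tau)$. Do this first with $\tau=s_1$, then with $\tau=s_2$, and finally add $\frac12$. The result satisfies

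$$P(0,s)=\tfrac12+\min(-|s_1|-s_2,\,-3|s_1|+s_2)\le\tfrac12-|s_1|-|s_2|$$

and $P(0,0)=\frac12$. Hence $[-1,1]^2$ is an island. The program has four quadratic instructions and three concave instructions, of total excess two.

## B Proofs

Besides elementary facts on semialgebraic sets, we use the following theorem of Pollack and Roy [14].

**(PR)** *For $r\ge e$ real polynomials of degree at most $D\ge1$ in $e$ variables, the sets on which their signs $(+,0,-)$ are prescribed have at most $(CDr/e)^e$ connected components in total, where $C$ is absolute.*

In particular, if two bivariate polynomials of degree at most $D$ have finitely many common zeros in an open triangle, then they have $O(D^2)$ such zeros.

### B.1 Proof of Proposition 2.1

The strict pairs form an open subset $L^\circ$ of the parameter space. If $K\subseteq L(X)$ is compact, then $((1-\delta)a,t)\in L^\circ$ for all $(a,t)\in K$ and all sufficiently small $\delta>0$. Applied to points and paths, this shows that $L^\circ$ projects onto $T(X)$ and that the inclusion $L^\circ\subseteq L(X)$ is a bijection on path components. Both sets are semialgebraic, so their path components are their components.

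The projection $L^\circ\to T(X)$ is continuous and open, and its fibers are convex. Thus $T(X)$ is open and the projection is a bijection on components. ∎

### B.2 Proof of Proposition 2.3

The first assertion holds because the inequalities are strict. A system is blocked on a compact set $K$ exactly when

$$\max\Big(-z_*,\ \max_j\big(\langle c_j(s),z\rangle-b_jz_*\big)\Big)>0$$

for all $s\in K$ and all unit vectors $(z,z_*)$. By compactness the left side then has a positive minimum, which stays positive under small perturbations. ∎

### B.3 Proof of Proposition 2.4

Fix a solution $z$ at the center of each of the $N$ islands. For $\delta>0$, put $x_j=(1-\delta b_j)p_j$. Give $x_j$ the label $0$ if $\sigma_j=1$, and the label $1$ otherwise. Choose $\delta$ so small that:

- each $x_j-\varepsilon\Omega$ lies in the same open cone as $p_j-\varepsilon\Omega$;
- replacing $p_j$ by $x_j$ preserves the islands and the fixed solutions (Proposition 2.3);
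- $1+\delta z_i>0$ for all coordinates of the fixed solutions.

Let $t=\varepsilon s$ with $s\in\Omega$. Then $1-h(t)=h(p_1-t)>0$. Under the invertible substitution $a_i=(1+\delta z_i)/(1-h(t))$ for $i\le r$, we have

$$f_a(x_j-t)-1=\frac{h(x_j-t)+\delta f_z(x_j-t)}{1-h(t)}-1=\frac{\delta\,\big(f_z(x_j-t)-b_j\big)}{1-h(t)} .$$

The other coordinates of $a$ do not occur. Hence $T(X)$ contains $\varepsilon s$ when $s$ is the center of one of the islands. By Proposition 2.1, it does not contain $\varepsilon s$ when $s$ is on the boundary of one. The islands are disjoint, so $b_0(L(X))=b_0(T(X))\ge N$. ∎

### B.4 Proof of Proposition 3.2

Composition of continuous maps respects locally uniform convergence. Islands of a program therefore persist when its instructions are replaced by sufficiently good approximations.

We use induction on $k$, starting from Example A.1. We maintain that each quadratic instruction adds $q(\tau)=\alpha\tau^2+\beta\tau$ with $\alpha\ge0$ and $\tau\in\{s_1,s_2\}$. Take the program for $k$, and put $B=B_k$. After a small perturbation, every $\alpha$ is positive.

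Fix $-1<c_1<\dots<c_B<1$. For $\eta>0$, put $I_j=[c_j-\eta,c_j+\eta]$ and

$$\tilde q(\tau)=\min_{1\le j\le B}q\big((\tau-c_j)/\eta\big).$$

Each $q$ is bounded on $[-1,1]$ and tends to $+\infty$ in both directions. Choose $\eta$ so small that the $I_j$ are disjoint subsets of $[-1,1]$ and that, for every $q$ in the program, the $j$th term attains the minimum throughout $I_j$. Now replace every $q$ by $\tilde q$. On each of the $B^2$ squares $I_i\times I_j$, the new composition is a rescaled copy of the old one. This multiplies the number of islands by $B^2$.

It remains to approximate the addition of $\tilde q$ by instructions. All terms in the minimum have the same leading coefficient, so

$$\tilde q(\tau)=\alpha\tau^2/\eta^2+\psi(\tau),$$

where $\psi$ is a minimum of $B$ affine functions. Apply in turn

$$w\mapsto w+M\tau,\qquad w\mapsto w+\psi(w/M),\qquad w\mapsto w+\alpha\tau^2/\eta^2-M\tau .$$

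For large $M$ the middle map has positive slopes, so it is a concave instruction of excess $B-1$. The outer maps are quadratic instructions of the required form. The composition is

$$w+\alpha\tau^2/\eta^2+\psi(\tau+w/M),$$

which converges locally uniformly to $w+\tilde q(\tau)$ as $M\to\infty$.

Each of the $4\cdot2^k$ quadratic instructions has been replaced by two quadratic instructions and one concave instruction of excess $B_k-1$. This gives the stated counts for $k+1$. ∎

### B.5 Proof of Proposition 3.3

Let $g$ be continuous on $\Omega$. Adding $g/c$, multiplying by $1+c\ell_i$ and adding $-g/c$ computes

$$w\mapsto(1+c\ell_i)w+\ell_ig,$$

which tends to $w+\ell_ig$ as $c\to0$.

Adding a constant is a concave instruction of excess zero. Taking $g$ constant, three positions thus suffice in the limit to add any multiple of $\ell_i$, where $i$ is the middle position. Any two of the forms are a basis, so six positions suffice to add any linear form.

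Taking $g$ linear, $6+1+6=13$ positions suffice to add $\ell_ig$, where $i$ is again the middle position. Here we first choose $c$ and then approximate the additions of $\pm g/c$. For $i\ne i'$, every quadratic form can be written as $\ell_ig+\ell_{i'}g'$ with $g,g'$ linear. Hence $13+13+6=32$ positions suffice. ∎

### B.6 Proof of Theorem 3.1

*The rays.* Some open half-plane $\{h>0\}$ contains at least $n/2$ generators. Rescale them to lie on $\{h=1\}$ and list them in order as $v_0,v_1,\dots$. Consecutive ones span cones of $\Delta$. Define linear forms by

$$-s=\ell_i(s)v_{i-1}+\ell_i'(s)v_i .$$

The kernel of $\ell_i$ is $\mathbb Rv_i$, so the $\ell_i$ are pairwise linearly independent.

*The program.* Put $k=\lfloor\log n\rfloor-9$ and $B_j=1+\lfloor m/(8k2^j)\rfloor$ for $0\le j<k$. Apply Propositions 3.2 and 3.3, reserving the first and last positions for the concave instruction $w\mapsto w$. We obtain an adapted program $F_1,\dots,F_r$ with $r=132\cdot2^k+1$. Since $2^k\le n/512$, we have $r+4\le n/2$, so there are enough rays. The total excess is at most $2+m/2$. The number of islands is at least

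$$\prod_jB_j^2\ge\Big(\frac m{8k\,2^{k/2}}\Big)^{2k}\ge\Big(\frac m{\sqrt n\log n}\Big)^{2\log n-20}.$$

*The system.* Consider

$$w_0<0,\qquad w_i<F_i(w_{i-1},s)\quad(1\le i\le r),\qquad w_r>0, \tag{2}$$

where a concave instruction contributes one inequality per affine term. There are at most $r+4+m/2\le m$ inequalities. By continuity, (2) is solvable when $P(0,s)>0$.

If $P(0,s)<0$, the system is blocked. Indeed, a homogenized solution with $z_*=1$ would give $0\le w_r\le P(0,s)$ by monotonicity. For $z_*=0$, we have $w_0\le0$ and, for each $i$, an inequality $w_i\le Aw_{i-1}$ with $A>0$. Thus all $w_i\le0$, and a negative $w_i$ would force $w_r<0$, contrary to $w_r\ge0$. So every island of the program is an island of (2).

*The points.* Let $\varepsilon>0$ be small. Put $\rho_0=1$, and let

$$\rho_i=\begin{cases}-\rho_{i-1}&\text{if $F_i$ is concave},\\ -(\varepsilon/c)\rho_{i-1}&\text{if $F_i$ multiplies by } 1+c\ell_i.\end{cases}$$

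Substitute $z_i=\rho_iw_i$. For $p=\lambda v_{i-1}+(1-\lambda)v_i$ we have

$$f_z(p-\varepsilon s)=\big(\lambda+\varepsilon\ell_i(s)\big)\rho_{i-1}w_{i-1}+\big(1-\lambda+\varepsilon\ell_i'(s)\big)\rho_iw_i,$$

provided both expressions in large parentheses are positive. For each inequality of (2), choose a point $p$ and a nonzero constant $\kappa$ as follows.

| Inequality | Cone | $\lambda$ | $\kappa$ | Limit of $f_z(p-\varepsilon s)/\kappa$ |
|---|---|---|---|---|
| $w_i<Aw_{i-1}+b$ | $i$ | $A/(1+A)$ | $(1-\lambda)\rho_i$ | $w_i-Aw_{i-1}$ |
| $w_i<(1+c\ell_i)w_{i-1}$ | $i$ | $\varepsilon/c$ | $(1-\lambda)\rho_i$ | $w_i-(1+c\ell_i)w_{i-1}$ |
| $w_0<0$ | $1$ | $1-\sqrt\varepsilon$ | $\rho_0$ | $w_0$ |
| $w_r>0$ | $r$ | $\sqrt\varepsilon$ | $\rho_r$ | $w_r$ |

For small $\varepsilon$ the required positivity holds on all of $\Omega$. In the second row it follows from $c|\ell_i|<1$. The limits are taken as $\varepsilon\to0$, and they hold coefficientwise and uniformly on $\Omega$.

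In (2), replace each expression of the last column by $f_z(p-\varepsilon s)/\kappa$. By Proposition 2.3, the islands survive for small $\varepsilon$. After multiplying each inequality by its $|\kappa|$, we have a system in $z$ of the form required by Proposition 2.4. ∎

### B.7 Proof of Theorem 3.4

Let $X$ have at most $m$ points. Number the generators cyclically, with $v_n=v_0$ and $a_n=a_0$. All implied constants below are absolute.

**Step 1: Reduction to a triangle.** Let $T'\subseteq T(X)$ be the open set of centers of strict pairs with $a_{i-1}+a_i<\Lambda$ for all $i$. Choose $\Lambda$ and an open square so large that every component of $T(X)$ meets $T'$ inside the square.

For each $i$, form a matrix whose rows $(\alpha,\beta,c)$ represent the lines $\alpha a_{i-1}+\beta a_i=c$. Each data point $x$ gives the row $(\alpha,\beta,1)$ defined by $x-t=\alpha v_{i-1}+\beta v_i$. We also include the rows

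$$(1,1,0),\quad(1,1,\Lambda),\quad(1,0,0),\quad(1,0,\Lambda).$$

This matrix is a constant matrix plus the product of a fixed column vector and a row vector linear in $t$. Hence all its minors are affine functions of $t$.

Cut the square along the zero lines of all nonconstant minors, for all $i$, and triangulate the pieces. This gives $m^{O(1)}$ open triangles. Since $T'$ is open, it suffices to bound $b_0(T'\cap\sigma)$ for one such triangle $\sigma$.

On $\sigma$ every minor has constant sign. Thus each $x-t$ stays in the interior of one cone, and each of the $n$ line arrangements has a constant combinatorial type. Call a function an *anchor* if it is a quotient of two affine functions of $t$ whose denominator has no zero on $\sigma$. By Cramer's rule, the coordinates of the vertices of the arrangements are anchors.

**Step 2: Trajectories.** Put $z_i=(-1)^ia_i$ for $0\le i\le n$. The strict constraints from the $m_i$ data points in the $i$th cone, together with $0<a_{i-1}+a_i<\Lambda$, take the form

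$$G_i(z_{i-1})<z_i<H_i(z_{i-1}). \tag{3}$$

Here $G_i$ is a maximum and $H_i$ a minimum of a nonempty family of maps $z\mapsto(\alpha z\pm c)/\beta$ with $\alpha,\beta>0$. We suppress the dependence on $t$.

Call $G_i$, $H_i$ and their inverses the *steps of index $i$*. Each is an increasing piecewise affine bijection of $\mathbb R$, jointly continuous in $(z,t)$. Its ordered list of pieces is the same throughout $\sigma$. It has at most $m_i$ breakpoints, and these are anchors.

A *trajectory of length $e$* is an expression $F_e\circ\dots\circ F_1(\theta_0)$, where $\theta_0$ is an anchor and the $F_j$ are steps with distinct indices. It defines a continuous function on $\sigma$. Its *itinerary* at $t$ records the outcomes of the tests

$$F_{j-1}\circ\dots\circ F_1(\theta_0)>\theta,\qquad 1\le j\le e,\quad\theta\text{ a breakpoint of }F_j. \tag{4}$$

There are at most $m$ tests. An itinerary specifies which piece is used at each step. By induction along the steps, the set of $t$ with a given itinerary is therefore defined in $\sigma$ by at most $m$ conditions $Q>0$ or $Q\le0$, and on this set the trajectory equals a single function $R$. All these $Q$ and $R$ are rational functions of degree $O(n)$ whose denominators have no zero on $\sigma$.

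Let $W(e)$ be the largest number of joint itineraries, as $t$ ranges over $\sigma$, of four trajectories of length at most $e$. Then $W(0)=1$.

**Step 3: Halving.**

*Claim. Any $\nu$ trajectories of length at most $2e+1$ have $O\big((\nu mn)^2W(e)\big)$ joint itineraries.*

In (4), move the last $\lfloor(j-1)/2\rfloor$ steps to the right side by applying their inverses. Each test becomes $g>0$, where $g$ is a difference of two trajectories of length at most $e$. We obtain continuous functions $g_1,\dots,g_r$ with $r\le\nu m$, and we must count the sets $S=\{i:g_i(t)>0\}$.

For each $i$, the joint itineraries of the two trajectories of $g_i$ divide $\sigma$ into at most $W(e)$ *regions*. Each region has at most $2m$ defining functions $Q$ and one rational *formula* $R$ for $g_i$. For two indices $i$ and $j$, at most $W(e)$ pairs of regions intersect, since only four trajectories are involved.

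We now perturb the thresholds, as in the usual proofs of sign pattern bounds [14, 15]. Choose a representative $t$ for every $S$ that occurs, and a closed triangle $K\subset\sigma$ containing all representatives. Choose a direction $u$, parallel to no side of $K$, such that $\partial_uR\not\equiv0$ for every nonconstant formula $R$. Let $\varphi$ be a nonzero linear form with $\varphi(u)=0$.

Choose $\delta_i>0$ below every positive value of $g_i$ at a representative, such that the following hold for all formulas $R,R',R''$ of functions $g_i,g_j,g_l$ with distinct indices.

1. The equations $R=\delta_i$, $R'=\delta_j$ have finitely many solutions in $\sigma$, and none of them satisfies $R''=\delta_l$.
2. If $R$ is constant, then $R\ne\delta_i$. Otherwise $R=\delta_i$ has finitely many solutions on $\partial K$, on the zero set of $\partial_uR$, and on the zero set of each defining function $Q\not\equiv0$ of its region.

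Generic choices have these properties. Indeed, a semialgebraic map from a set of dimension at most $p$ has finite generic fibers over $\mathbb R^p$ and empty generic fibers over $\mathbb R^{p+1}$. By (PR), each of the finite sets above has $O(n^2)$ points.

For each $S$, let $t_S$ minimize $\varphi$ on the nonempty compact set

$$K_S=\{t\in K:\ g_i(t)\ge\delta_i\text{ for }i\in S,\ \ g_i(t)\le\delta_i\text{ for }i\notin S\}.$$

Call $i$ *tight* if $g_i(t_S)=\delta_i$. By property 1, at most two indices are tight, so at most four sets $S$ share the same point $t_S$. We count the possible points.

- If no index is tight, then $t_S$ is a local minimum of $\varphi$ on $K$, hence a corner of $K$.
- If two indices are tight, property 1 leaves $O(r^2n^2W(e))$ possibilities.
- Suppose that only $i$ is tight, and let $R$ be the formula of its region at $t_S$. Then $t_S$ lies in one of the finite sets of property 2. Otherwise $t_S$ is interior to both $K$ and the region, and $\partial_uR(t_S)\neq0$. The curve $R=\delta_i$ is then locally parametrized by $\varphi$ and locally contained in $K_S$, which contradicts minimality. This leaves $O(rmn^2W(e))$ possibilities.

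The claim follows. With $\nu=4$, it gives $W(2e+1)\le C_0(mn)^2W(e)$ for an absolute constant $C_0$. Therefore

$$W(n)\le\big(C_0m^2n^2\big)^{\lceil\log(n+1)\rceil}\le(mn)^{2\log n+O(1)}. \tag{5}$$

**Step 4: Closing the cycle.** For $0\le i<n$, put

$$D_i=\{z:\ 0<(-1)^iz<\Lambda,\ \ G_{i+1}(z)<H_{i+1}(z)\}.$$

Up to sign, this is the projection of a bounded open convex polygon cut out by lines of the $(i+1)$st arrangement. Either $D_i$ is empty throughout $\sigma$, in which case so is $T'\cap\sigma$, or $D_i=(l_i,u_i)$ for two anchors. Assume the latter for all $i$.

Let $U$ be the set of $(t,z)\in\sigma\times\mathbb R$ for which the inequalities (3) have a common solution with $z_0=z$, $z_n=(-1)^nz$ and $z_i\in D_i$ for $i<n$. It projects onto $T'\cap\sigma$, so it suffices to bound $b_0(U)$.

Put $\lambda_0=\mu_0=z$ and, for $1\le i<n$,

$$\lambda_i=\max\big(l_i,G_i(\lambda_{i-1})\big),\qquad\mu_i=\min\big(u_i,H_i(\mu_{i-1})\big).$$

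The maps $G_i$ and $H_i$ are continuous and increasing, and $G_i<H_i$ on $D_{i-1}$. Starting from $z\in D_0$, induction shows that the reachable values of $z_i$ form the interval $(\lambda_i,\mu_i)$, as long as the preceding intervals are nonempty. Hence $(t,z)\in U$ exactly when

$$l_0<z<u_0,\qquad\lambda_i<\mu_i\ \ (1\le i<n),\qquad G_n(\lambda_{n-1})<(-1)^nz<H_n(\mu_{n-1}).$$

Increasing maps commute with maxima and minima. So this is a conjunction of $n^{O(1)}$ inequalities among $\pm z$, the values $G_i\circ\dots\circ G_1(z)$ and $H_i\circ\dots\circ H_1(z)$, and $O(n^2)$ trajectories.

The piece of $G_i$ used to evaluate $G_i\circ\dots\circ G_1(z)$ is determined by comparing $z$ with the trajectories $G_1^{-1}\circ\dots\circ G_{i-1}^{-1}(\theta)$, where $\theta$ runs over the breakpoints of $G_i$. The same holds for the $H_i$. This adds at most $2m$ trajectories.

By the claim with $e=n$, all these trajectories together have at most $m^{O(1)}W(n)$ joint itineraries. Fix one. The comparisons with $z$ are now polynomial inequalities of degree $O(n)$ in three variables, so they have $m^{O(1)}$ joint outcomes by (PR). Fix one of these as well. The corresponding part of $U$ is defined by $m^{O(1)}$ polynomial inequalities of degree $O(n)$, and it has $m^{O(1)}$ components by (PR).

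Thus $b_0(U)\le m^{O(1)}W(n)$. Together with (5) and Proposition 2.1, this proves the theorem. ∎

### B.8 Proof of Proposition 4.2

Put $E_i=q_i-x_i^2$, so that $E_0=0$. Fix $i\ge1$ and write $\xi=Bx_i$. Let $e_j=x_{i-1}$ for even $j$ and $e_j=1-x_{i-1}$ for odd $j$. After eliminating $w_i$, the second line of (1) becomes

$$B^2E_i-E_{i-1}\ \ge\ \max_{0\le j\le B}\big(e_j^2-(\xi-j)^2\big).$$

Choose $j\in\{0,\dots,B-1\}$ with $\xi\in[j,j+1]$. Then

$$(\xi-j)+(j+1-\xi)=1=e_j+e_{j+1},$$

and the terms with indices other than $j$ and $j+1$ are nonpositive. So the maximum is nonnegative, and it vanishes exactly when $\xi=j+e_j$.

It follows that $E_k\ge0$. Equality holds exactly when, for every $i\ge1$, we have $E_i=0$ and $Bx_i=j+e_j$ for some $j\in\{0,\dots,B-1\}$. Every such sequence of choices gives a point of $\Pi$. By induction, the resulting values of $x_i$ are the numbers $(j+\frac12)B^{-i}$ with $0\le j<B^i$. Finally, increasing $q_k$ up to $2$, and $w_k$ along with it, preserves (1). ∎

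### B.9 Proof of Theorem 4.1

Put $k=\lfloor(n-2d-20)/9\rfloor$ and $B=\lceil m/n\rceil$. We first work in $\mathbb R^3$ with $n'=n-2(d-3)\ge9k+26$ rays.

**Step 1: A system of weak inequalities.** Define

$$
\begin{aligned}
\ell_1&=2s_2-3s_3,&\qquad \ell_3&=2s_1-(4k+5)s_3,\\
\ell_2&=-2s_2-3s_3,&\qquad \ell_4&=4s_1-(8k+9)s_3 .
\end{aligned}
$$

Let $\Omega$ be a cube centered at the origin on which all $|\ell_j|<1$. For small $\eta>0$, add to the description of $\Pi$ two variables $u,u'$ and the equations

$$u=1-\eta x_k-\eta^2q_k,\qquad u'=1-2\eta x_k, \tag{6}$$

$$(1+\ell_1)x_0=\tfrac12,\quad(1+\ell_2)q_0=\tfrac14,\quad(1+\ell_3)u=1,\quad(1+\ell_4)u'=1. \tag{7}$$

Given the constraints of $\Pi$ and (6), the first two equations of (7) say that $s_2=s_3=0$. The last two are then equivalent to

$$s_1=\chi(x_k):=\frac{\eta x_k}{2(1-2\eta x_k)},\qquad q_k=\frac{x_k^2}{1-\eta x_k}.$$

Let $Z_\eta$ be the set of $x\in[0,1]$ for which $(x,x^2/(1-\eta x))$ lies in the projection of $\Pi$. The system has a solution exactly at the points $s=(\chi(x),0,0)$ with $x\in Z_\eta$.

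By Proposition 4.2 and compactness, $Z\subseteq Z_\eta$ for small $\eta$, and $Z_\eta\to Z$ in Hausdorff distance as $\eta\to0$. Moreover, $2\chi/\eta$ tends uniformly to the identity on $[0,1]$. Consider the $B^k$ cubes of side $\eta B^{-k}/4$ centered at $(\chi(x),0,0)$ for $x\in Z$. Fix $\eta$ so small that they are disjoint and lie in $\Omega$, and that the system has no solution on their boundaries. It has a solution at each center.

**Step 2: A planar layout.** Assign to each variable a vertex in the plane:

$$x_i:(2i,1),\quad q_i:(2i,-1),\quad w_i:(2i-1,0),\quad u:(2k+2,-1),\quad u':(2k+2,1).$$

Call the $2k+2$ triangles

$$(x_{i-1},x_i,w_i),\quad(q_{i-1},q_i,w_i),\quad(x_k,q_k,u),\quad(x_k,u,u')$$

*blocks*. They form a simplicial complex. Every constraint other than (7) involves only the corners of one block.

A data point can only impose a constraint whose coefficients have a common sign, so we subdivide the blocks. In a block with corner variables $\alpha,\beta,\gamma$, insert a vertex $c$. Then insert $c'$ in the triangle $(\alpha,c,\gamma)$ and $c''$ in the triangle $(\beta,c,\gamma)$. Each new vertex is joined to the corners of the triangle in which it is inserted. Impose the equations

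$$\alpha+\beta+c=0,\qquad\alpha+c+c'=0,\qquad\beta+c+c''=0,$$

each of which is supported on one face. They give $c=-\alpha-\beta$, $c'=\beta$ and $c''=\alpha$.

Every linear form in $\alpha,\beta$ is a nonnegative combination of two of $\alpha$, $\beta$ and $-\alpha-\beta$. Up to an overall sign, every linear form in $\alpha,\beta,\gamma$ is therefore a nonnegative combination of the variables of one of the faces

$$(\alpha,c',\gamma),\qquad(c,c',\gamma),\qquad(c,c'',\gamma).$$

Rewrite all constraints other than (7) in this way.

Next we attach a *probe* to each of $x_0,q_0,u,u'$, using the respective vectors

$$g=(0,\tfrac12),\quad(0,-\tfrac12),\quad(\tfrac12,0),\quad(\tfrac14,0).$$

The probe at a vertex $\omega$ has new vertices $o,o',o''$ at the offsets $g+g^\perp$, $g-g^\perp$ and $2g$ from $\omega$, where $g^\perp$ is $g$ rotated by a right angle. Its faces are $(\omega,o,o')$ and $(o,o',o'')$. Impose $o=o'=o''=0$, and assign these three equations to the second face. Add $(o+o')/2$ to the left side of the equation of (7) that contains $\omega$.

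These changes do not affect the set of $s$ at which there is a solution. The complex has $(3k+4)+3(2k+2)+12=9k+22$ vertices. Counting each equation as two inequalities, the system has size

$$(B+19)k+52\ \le\ (B+19)\,n/9\ \le\ (m+20n)/9\ \le\ m .$$

The constraints that do not depend on $s$ define a nonempty bounded polyhedron, so their homogeneous version has only the zero solution. The system is therefore blocked on the boundaries of the cubes from Step 1. Write all inequalities with $\le$, increase their right sides slightly, and make them strict. By Proposition 2.3, the resulting system has $B^k$ islands.

**Step 3: The fan and the points.** Take a large triangle containing the complex and the origin in its interior. Extend the complex to a triangulation of this triangle, adding only the three corners as vertices. Place it in the plane $\{h=1\}\subset\mathbb R^3$, where $h$ is the third coordinate, and take the cones over its faces. Add the ray through $(0,0,-1)$ and the three cones joining it to the sides of the triangle.

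This is a complete simplicial fan with $9k+26$ rays. Stellar subdivisions inside the last three cones raise the number of rays to $n'$. The fan does not depend on $m$.

Let $\varepsilon>0$ be small. At the twelve new vertices of the probes, let $z_v$ be $\varepsilon$ times the variable at $v$. At every other vertex of the complex, let $z_v$ be the variable itself.

Consider a constraint that does not depend on $s$. Up to a nonzero factor, its coefficients are the barycentric coordinates of a point $p_0$ in its assigned face. Let $\bar p$ be the centroid of that face, and put

$$p=(1-\sqrt\varepsilon)p_0+\sqrt\varepsilon\,\bar p .$$

For small $\varepsilon$, the set $p-\varepsilon\Omega$ lies in the open cone over the face. As $\varepsilon\to0$, the form $f_z(p-\varepsilon s)$ tends to the required barycentric combination of the variables. On a face $(o,o',o'')$, this holds after division by $\varepsilon$.

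For an inequality coming from the $j$th equation of (7), take

$$p=\varepsilon v_\omega+\tfrac{1-\varepsilon}2(v_o+v_{o'}).$$

At a point $(\xi,\zeta)$ of the plane, the barycentric coordinate of $\omega$ with respect to $(\omega,o,o')$ is, for the four probes,

$$3-2\zeta,\qquad3+2\zeta,\qquad4k+5-2\xi,\qquad8k+9-4\xi .$$

Hence the coefficient of $v_\omega$ in $p-\varepsilon s$ is exactly $\varepsilon(1+\ell_j(s))>0$. The other two coefficients tend to $\frac12$. Thus $p-\varepsilon\Omega$ lies in the open cone for small $\varepsilon$, and

$$f_z(p-\varepsilon s)/\varepsilon\ \longrightarrow\ (1+\ell_j(s))\,\omega+(o+o')/2 .$$

All these limits hold coefficientwise and uniformly on $\Omega$. Propositions 2.3 and 2.4 now give a dataset $X\subset\mathbb R^3$ of at most $m$ points with

$$b_0(T(X))\ge B^k\ge(m/n)^k .$$

Both labels occur in $X$, since each equation contributes two opposite inequalities.

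**Step 4: Higher dimensions.** Take the product of this fan with the fan of coordinate orthants in $\mathbb R^{d-3}$. It has $n$ rays. Embed $X$ in $\mathbb R^3\times\{0\}$. For $t=(t',t'')$ we have

$$f_a\big((x,0)-t\big)=f_{a'}(x-t')+\gamma,$$

where $a'$ is the part of $a$ belonging to the first factor and $\gamma\ge0$ does not depend on $x$.

If $(a,t)$ is a strict pair, a point with label $0$ shows that $\gamma<1$. Then $(a'/(1-\gamma),t')\in L(X)$. Conversely, $(t',0)$ is the center of a perfect classifier whenever $t'\in T(X)$. So the set of centers in $\mathbb R^d$ projects onto $T(X)$ and has at least as many components. Proposition 2.1 completes the proof. ∎

### B.10 Proof of Proposition 4.3

The fan has at most $n^{d-1}$ cones of dimension $d-1$. Their linear spans, translated to the data points, cut $\mathbb R^d$ into $O_d\big((mn^{d-1})^d\big)$ open cells. This bounds the number of assignments of the points $x-t$ to interiors of maximal cones.

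For one assignment, the corresponding strict pairs are defined by at most $md+m+n$ inequalities of degree at most two in $n+d$ variables. By (PR), they form at most $(C_d'\,m/n)^{n+d}$ components, where $C_d'$ depends only on $d$.

The set $L^\circ$ of Section B.1 is open, so each of its components meets one of these sets. Therefore

$$b_0(L(X))\le O_d\big(n^{d^2}(m/n)^d\big)\,(C_d'\,m/n)^{n+d}\le(C_d\,m/n)^{n+2d}.\qquad∎$$
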